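\documentclass[11pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\obs}{obs}
\DeclareMathOperator{\ctr}{ctr}
\DeclareMathOperator{\life}{life}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}

\title[QND: the likelihood ratio against all perfect instruments]{Quantum Non Demolition Measurements:\\ the likelihood ratio against all perfect instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The record of a Quantum Non Demolition measurement is a mixture of multinomials. We determine how much better such a record is fitted when the likelihood is maximised over all perfect instruments (one Kraus operator per outcome) of a fixed dimension $d$. If there are $l$ outcomes, each of positive probability under every component of the mixture, the log likelihood ratio after $n$ probes is almost surely equivalent to $\frac12(l-1)(d^2-1)\ln n$. The fitted instruments are subject to no identifiability, irreducibility or mixing condition. The same constant is the minimax threshold for detecting a violation of the non demolition condition within this class. On non demolition records, the critical penalty for selecting a bounded dimension is one half of the BIC penalty.
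\end{abstract}

\maketitle

\section{Introduction}
A quantum system can be watched for a long time by coupling it to successive probes and measuring the probes. The scheme is a Quantum Non Demolition (QND) measurement when the system has a basis of states that the probes leave unchanged. Photon counting in a cavity \cite{guerlin} is the standard example. The record $(X_n)$ of such an experiment is a mixture of i.i.d.\ sequences \cite{bbb}. From this fact Benoist, Gamboa and Pellegrini \cite{bgp} derived local asymptotic mixed normality, and the consistency and optimality of maximum likelihood, for identifiable parametric QND models.

Their theory takes the QND condition for granted. An experimenter who wants to check the condition, or prefers not to impose it, will maximise the likelihood over all interactions between a $d$-level system and the probe, and compare the result with the best QND fit. Let $\Lambda_n(d)$ be the logarithm of the ratio of the two maxima. Wilks' theorem does not apply to it, because continuous families of very different dynamics produce exactly the same i.i.d.\ record.

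In this paper we find the asymptotics of $\Lambda_n(d)$. The fitted models are those of \cite{bgp} with the QND condition removed: pure probes, an arbitrary unitary interaction, and perfect detection with $l$ outcomes. If the true record is QND, with positive outcome probabilities, then for every fixed $d\geq2$
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac{\Lambda_n(d)}{\ln n}=\kappa_d:=\frac{(l-1)(d^2-1)}2\qquad\text{almost surely.}
\end{equation}
This is Theorem \ref{thm:main}. The limit depends neither on the true interaction nor on the state selected by the measurement, so it calibrates a test with no nuisance parameter. We show that no other test has a better threshold in the minimax sense (Theorem \ref{thm:test}). We also show that, on QND records, every penalty asymptotically below half of BIC selects the largest dimension on offer. Finally, unless $d=l=2$, the unconstrained maximum likelihood estimator eventually has no invariant subspace at all.

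Likelihood ratios are known to diverge in several non identifiable models. The order is $\ln\ln n$ almost surely for finite location mixtures \cite{gvh}, and divergence for hidden Markov models was proved in \cite{gk}. The order $\ln n$ appears for a periodicity of unknown frequency \cite{ach} and, as a lower bound, for neural networks \cite{fukumizu}. In quantum statistics, Scholten and Blume-Kohout \cite{sbk} gave a replacement for Wilks' theorem in state tomography, where the statistic stays bounded in probability. For repeated interactions, Gu\c t\u a and Kiukas \cite{gutakiukas} and Girotti, Kiukas and Gu\c t\u a \cite{gkg} describe the quantum output locally, around a fixed irreducible dynamics. Lower bounds on the dimension, given the exact law of the record, are found in \cite{re}. The output states of all $d$-level systems span a space of dimension $O(n^{ld^2-1})$ \cite{nv}, which easily gives $\Lambda_n(d)=O(\ln n)$ with a larger constant. We know of no earlier determination of the growth of $\Lambda_n(d)$, even for a qubit.

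The constant has a simple origin. Kraus operators proportional to unitaries give an i.i.d.\ record. Modulo phases and changes of basis they form a family of dimension $2\kappa_d$. Adding a weak measurement to the points of a grid of mesh $n^{-1/2}$ gives about $n^{\kappa_d}$ nearly independent attempts at fitting the noise. The difficulty is to show that nothing else does better, since the maximum also runs over singular Kraus operators, rarely visited states, and mixing times that grow with $n$. We count instruments one time scale after another. At each scale an instrument is either almost reducible, and we use induction on $d$, or it is mixing. In the second case its neighbours form a complex Gaussian model, in which those that imitate the i.i.d.\ law occupy at most half of the real dimensions.
\smallskip

Section \ref{sec:model} describes the model. Section \ref{sec:lower} constructs the instruments that give the lower bound, and Section \ref{sec:count} contains the counting argument. The limit \eqref{eq:main} is proved in Section \ref{sec:ml}. Its statistical consequences are drawn in Section \ref{sec:appl}.

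\section{Multinomials among repeated measurements}\label{sec:model}
Let $\mathcal A=\{1,\ldots,l\}$ with $l\geq2$, let $(X_n)$ be the coordinates on $\mathcal A^{\mathbb N}$, and let $(\mathcal F_n)$ be their filtration. A \emph{perfect instrument} of dimension $d$ is a family $V=(V_j)_{j\in\mathcal A}$ of $d\times d$ complex matrices with $\sum_jV_j^*V_j=1$. These are exactly the families defined by $U(\phi\otimes\psi)=\sum_jV_j\phi\otimes\psi_j$, where $U$ is a unitary on $\CC^d\otimes\CC^l$, $\psi$ is the state of the probe and $(\psi_j)$ is the measured basis. If the system starts from the unit vector $\phi$, the law of the record is
$$\PP_{V,\phi}(j_1,\ldots,j_n)=|V_{j_n}\cdots V_{j_1}\phi|^2.$$
We set
$$M_n(d)=\max_{V,\phi}\PP_{V,\phi}(X_1,\ldots,X_n),\qquad\Lambda_n(d)=\ln M_n(d)-\ln M_n(1).$$
The instrument is QND when the $V_j$ are diagonal in a common orthonormal basis. Its law is then a mixture of multinomials, so the maximal likelihood over QND instruments of any dimension is $M_n(1)$. We make one assumption on the true law.
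\medskip

\textbf{Assumption QND:} The law of $(X_n)$ is a finite mixture $\sum_\alpha q(\alpha)\,p(\cdot|\alpha)^{\otimes\mathbb N}$, with $q(\alpha)>0$ and $p(j|\alpha)>0$ for all $j$ and $\alpha$.
\medskip

An almost sure statement can be proved separately for each $\alpha$. We therefore fix $p=p(\cdot|\alpha)$, and write $\PP=p^{\otimes\mathbb N}$ and $\EE$ for its expectation. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence and using the law of the iterated logarithm gives
\begin{equation}\label{eq:lil}
0\leq\ln M_n(1)-\ln\PP(X_1,\ldots,X_n)=O(\ln\ln n),\qquad\PP\text{-a.s.}
\end{equation}

It is convenient to work with $A_j=V_j/\sqrt{p_j}$. A \emph{tuple} is any family $A=(A_j)_{j\in\mathcal A}$ of $d\times d$ matrices. We regard it as an operator from $\CC^d$ to the Hilbert space $\mathcal H$ of families $b=(b_j)$ of vectors, with $|b|^2=\sum_jp_j|b_j|^2$. Matrices act on $\mathcal H$ componentwise. Thus $A^*A=\sum_jp_jA_j^*A_j$, and instruments correspond to isometries. The set of contractions, $A^*A\leq1$, is denoted by $\mathcal C_d$. We put
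$$A_{s,t}=A_{X_t}\cdots A_{X_{s+1}},\qquad T_{A,B}(Y)=A^*YB=\sum_jp_jA_j^*YB_j,\qquad T_A=T_{A,A},$$
so that $T_{A,B}^m(Y)=\EE[A_{0,m}^*YB_{0,m}]$. For an isometry $A$ and a unit vector $x$, the law $\PP_{A,x}$ of the record has density $|A_{0,m}x|^2$ with respect to $\PP$ on $\mathcal F_m$. For a density matrix $\rho$ we define $\PP_{A,\rho}$ by mixing, and we write $\rho(Y)=\tr(\rho Y)$.

Inner products are antilinear in the first argument, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_2$ is the norm of $L^2(\PP)$. We write $\cond S=\|S\|\|S^{-1}\|$, and $\osc Y$ for the difference between the extreme eigenvalues of a Hermitian matrix. From now on $d\geq2$ is fixed. Constants $C$ depend only on $d$, $p$ and the parameters fixed in each statement.

\section{Weak violations of the QND condition}\label{sec:lower}
Let $\mathfrak h$ be the real space of traceless Hermitian matrices, with the Hilbert--Schmidt norm. Let $\mathcal Q$ be the finite dimensional space of functions $\phi\mapsto\langle\phi\otimes\phi,Y\phi\otimes\phi\rangle$ on the unit sphere, with $Y$ Hermitian. The next lemma is proved in the Appendix.

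\begin{lemma}\label{lem:unitaries}
There are a Euclidean ball $\mathcal Z$ of dimension $2\kappa_d$ and maps $U_j:\mathcal Z\to SU(d)$, $j\in\mathcal A$, with the following properties for all $z,z'\in\mathcal Z$.
\begin{enumerate}
\item Each $g_0\in\mathcal Q$ of mean zero on the sphere can be written $g_0=g-\sum_jp_j\,g\circ U_j(z)$, with $g\in\mathcal Q$ and $\|g\|_\infty\leq C\|g_0\|_\infty$.
\item Put $O_jY=(U_j(z)\otimes U_j(z'))^*Y(U_j(z)\otimes U_j(z'))$. For $Y\in\mathfrak h\otimes\mathfrak h$,
$$|z-z'|^2|Y|^2\leq C\sum_jp_j|O_jY-Y|^2.$$
\end{enumerate}
\end{lemma}

We now construct instruments that are individually far from $\PP$, but whose average is close to $\PP$. The proof uses the truncated second moment method of signal detection \cite{is}.

\begin{proposition}\label{prop:lower}
Let $c,\eta>0$ satisfy $c+\eta<(1-2\eta)\kappa_d$, and fix a unit vector $\phi$. There are $\eta'>0$ and, for large $n$, a finite family of isometries $(A^z)_{z\in I}$ with the following property. Put
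$$R_m^z=|A^z_{0,m}\phi|^2,\qquad\Omega_z=\Big\{\max_{m\leq n}\big|\ln R_m^z-c\tfrac mn\ln n\big|\leq\eta\ln n\Big\},\qquad W=\frac1{|I|}\sum_{z\in I}R_n^z\one_{\Omega_z}.$$
Then $\PP_{A^z,\phi}(\Omega_z)\geq1-n^{-\eta'}$ for all $z\in I$, and $\EE|W-1|\leq n^{-\eta'}$.
\end{proposition}
\begin{proof}
Fix $H\in\mathfrak h\setminus\{0\}$ and reals $h_j$ with $\sum p_jh_j=0$ and $\sum p_jh_j^2=1$. Let $u(x)=\langle x,Hx\rangle$, and let $v>0$ be the mean of $u^2$ on the sphere. Take an $n^{\eta-1/2}$-separated set $I\subset\mathcal Z$ with $|I|\geq n^{(1-2\eta)\kappa_d}/C$, and put
$$A_j^z=U_j(z)(1+\gamma h_jH)^{1/2},\qquad\gamma^2=\frac{2c\ln n}{vn}.$$

Let $\phi_k$ be the normalisation of $A_{0,k}^z\phi$. Then $\ln R_m^z=\sum_{k<m}\ln(1+\gamma h_{X_{k+1}}u(\phi_k))$. The terms are $O(\gamma)$, and under $\PP_{A^z,\phi}$ their conditional means are $\frac12\gamma^2u(\phi_k)^2+O(\gamma^3)$. By the maximal Azuma inequality, the martingale part stays below $\frac12\eta\ln n$ in absolute value up to time $n$, outside an event of polynomially small probability. Apply Lemma \ref{lem:unitaries}(1) to $g_0=u^2-v$. The conditional mean of $g(\phi_{k+1})$ is $\sum_jp_jg(U_j(z)\phi_k)+O(\gamma)$. Hence $\sum_{k<m}u(\phi_k)^2-mv$ is a martingale with bounded increments, plus $O(1+n\gamma)$. By Azuma's inequality again it is $O(n^{2/3})$ for all $m\leq n$, with probability at least $1-1/n$. This proves the first assertion.

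Now let $z\neq z'$ in $I$ and $s=|z-z'|$. We have $\EE[R_n^zR_n^{z'}]=\langle\phi\otimes\phi,\mathcal K^n(1)\,\phi\otimes\phi\rangle$ for the positive map
$$\mathcal K(Y)=\sum_jp_j(A_j^z\otimes A_j^{z'})^*Y(A_j^z\otimes A_j^{z'}),\qquad\mathcal K(1)=1+\gamma^2H\otimes H.$$
Put $\mathcal K_0=\sum_jp_jO_j$. On $\mathfrak h\otimes\mathfrak h$ we have $\langle Y,(1-\mathcal K_0)Y\rangle=\frac12\sum_jp_j|O_jY-Y|^2$. By Lemma \ref{lem:unitaries}(2), the equation $(1-\mathcal K_0)Y_1=H\otimes H$ has a solution in that space, and
$$|Y_1|\leq Cs^{-2},\qquad\sum_jp_j|O_jY_1-Y_1|^2\leq Cs^{-2}.$$
The term of order $\gamma$ in $\mathcal K(Y_1)$ is a fixed linear function of $\sum_jp_jh_jO_jY_1=\sum_jp_jh_j(O_jY_1-Y_1)$. Since $\gamma/s\to0$, it follows that $\mathcal K(Y_1)=Y_1-H\otimes H+O(\gamma/s)$. So $Y=1+\gamma^2Y_1$ satisfies $\|Y-1\|\leq C\gamma^2/s^2$ and $\mathcal K(Y)\leq(1+C\gamma^3/s)Y$. By positivity,
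$$\EE[R_n^zR_n^{z'}]\leq(1+C\gamma^2/s^2)(1+C\gamma^3/s)^n\leq1+n^{-\eta/2}.$$
On the diagonal, $\EE[(R_n^z)^2\one_{\Omega_z}]\leq n^{c+\eta}$. Therefore $\EE W^2\leq1+n^{-\eta/2}+n^{c+\eta}/|I|$, while $\EE W\geq1-n^{-\eta'}$. The second assertion follows after decreasing $\eta'$.
\end{proof}

\section{Counting the instruments}\label{sec:count}
In this section $n$ is large, $L=\lceil\log_2n\rceil+1$, and tuples have any dimension $d'\leq d$. Scales $\tau,\sigma$ are integers in $[1,n]$. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in the scales and the tuples. We put
$$\mu_{d'}=(l-1)d'^2/2.$$
We shall cover $\mathcal C_{d'}$ by about $\tau^{\mu_{d'}}$ sets, on each of which products of length $\tau$ nearly agree, up to a phase, on typical records.

\subsection{Typical words}
The sequence $a_m(A)=\EE\|A_{0,m}\|$ is submultiplicative. For a contraction it is bounded by $\sqrt d$. Define
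$$\life(A)=\inf\{m\geq1:a_m(A)\leq1/2\}\in\mathbb N\cup\{\infty\}.$$
A word of length at most $n$ is \emph{typical} if each of its blocks $j_1\ldots j_m$ of consecutive letters satisfies $\|A_{j_m}\cdots A_{j_1}\|\leq n^{-2}$, for every contraction $A$ of dimension at most $d$ with $L^2\life(A)\leq m$. Blocks of typical words are typical, and so are words of length at most one. Let $\chi_t$ be the indicator that $X_1\ldots X_t$ is typical.

\begin{lemma}\label{lem:typical}
$\PP(\chi_n=0)\leq1/n$.
\end{lemma}
\begin{proof}
Fix $d'$, $\tau$ and $m\in[L^2\tau,n]$. Let $D$ be the $n^{-2}$-neighbourhood of the set of $A\in\mathcal C_{d'}$ with $\life(A)=\tau$. For $B\in D$, a telescoping sum gives $a_\tau(B)\leq2/3$, and hence $a_m(B)\leq C(2/3)^{L^2}$. The function $B\mapsto\|B_{0,m}\|$ is plurisubharmonic, so
$$\sup_{\life(A)=\tau}\|A_{0,m}\|\leq n^C\int_D\|B_{0,m}\|\,dB.$$
The expectation of the right side is smaller than any power of $1/n$. Apply Markov's inequality, and sum over $d'$, $\tau$, $m$ and the position of the block.
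\end{proof}

\subsection{Local norms and cells}
We measure a perturbation of $A$ by its effect over $\tau$ steps. The norms below are modelled on Kato's smooth perturbations \cite{kato} and on the observability and controllability norms of linear systems.

An \emph{input} is a sequence $f=(f_t)_{0\leq t<\tau}$ of complex random variables, with $f_t$ measurable for $\mathcal F_t$. We put $\|f\|^2=\sum_t\EE|f_t|^2$. For $b\in\mathcal H$, the \emph{response} of $(A,b)$ to $f$ is
$$y_0=0,\qquad y_{t+1}=A_{X_{t+1}}y_t+b_{X_{t+1}}f_t.$$
For a row vector $\xi$ and for $b\in\mathcal H$, define the norms
$$\obs(\xi)^2=\sup_{|x|=1}\sum_{0\leq t<\tau}\EE\chi_t|\xi A_{0,t}x|^2,\qquad\ctr(b)=\sup_{m\leq\tau,\ \|f\|\leq1}\|\chi_my_m\|_2.$$
Dropping the factors $\chi$ gives larger norms, which we call \emph{unrestricted}. Let
$$\mathcal B=\{x:|\xi x|\leq\obs(\xi)\text{ for all }\xi\},\qquad N_{A,\tau}(\Delta)=d\,\sup_{x\in\mathcal B}\ctr(\Delta x).$$
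By duality $\obs(\xi)=\sup_{x\in\mathcal B}|\xi x|$. An Auerbach basis for $\obs$ gives, for every tuple $\Delta$, a decomposition
\begin{equation}\label{eq:auerbach}
\Delta=\sum_kb_k\xi_k,\qquad\obs(\xi_k)=1,\qquad\sum_k\ctr(b_k)\leq N_{A,\tau}(\Delta).
\end{equation}

We use three elementary properties.
\begin{itemize}
\item[(N1)] $N_{A,\tau}$ is nondecreasing in $\tau$, and $N_{A,1}=d\|\cdot\|$. For a contraction, $N_{A,\tau'}\leq\lceil\tau'/\tau\rceil N_{A,\tau}$. Indeed, cutting time into $k$ blocks costs a factor $\sqrt k$ in each of $\obs$ and $\ctr$.
\item[(N2)] Multiplying $A$ by a phase changes neither $\obs$ nor $\ctr$. Replacing $(A,\xi,b)$ by $(SAS^{-1},\xi S^{-1},Sb)$ multiplies them by at most $\|S^{-1}\|$ and $\|S\|$. Hence a similarity changes $N$ by a factor at most $\cond S$.
\item[(N3)] If $A$ is a contraction and $L^2\life(A)\leq\tau$, then $N_{A,n}\leq4N_{A,\tau}$. Indeed, on typical words all products of length at least $\tau$ have norm at most $n^{-2}$. They contribute at most $n^{-3/2}|\xi|$ and $n^{-3/2}|b|$, while $|\xi|\leq\obs(\xi)$ and $|b|\leq\ctr(b)$.
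\end{itemize}

\begin{lemma}\label{lem:dyadic}
Let $y$ be the response of $(A,b)$ to $f$. Then
$$\Big(\sum_{t<\tau}\EE\chi_t|\xi y_t|^2\Big)^{1/2}\leq L\obs(\xi)\ctr(b)\|f\|.$$
If $A$ is a contraction and $\vartheta\leq\tau$ is a stopping time, then $\|\chi_\vartheta y_\vartheta\|_2\leq L\ctr(b)\|f\|$. Both bounds also hold without the factors $\chi$, for the unrestricted norms.
\end{lemma}
\begin{proof}
We use the dyadic decomposition of Rademacher and Menshov. For an interval $J=[s,e)$, let $y^J$ be the response at time $e$ to the input $f\one_J$. Blocks of typical words are typical, so conditioning on $\mathcal F_s$ gives $\|\chi_ey^J\|_2\leq\ctr(b)\|f\one_J\|$.

Each pair $s<t$ is separated by the two halves of exactly one dyadic interval. Hence $y_t=\sum A_{e,t}y^J$, the sum being over the dyadic intervals whose right half $J'$ contains $t$, with left half $J=[s,e)$. Conditioning on $\mathcal F_e$ gives
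$$\sum_{t\in J',\,t<\tau}\EE\chi_t|\xi A_{e,t}y^J|^2\leq\obs(\xi)^2\ctr(b)^2\|f\one_J\|^2.$$
Intervals of the same length are disjoint, and there are at most $L$ lengths. The first bound follows.

The interval $[0,\vartheta)$ is a disjoint union of at most $L$ dyadic intervals $J=[s,e)$, and $(|A_{e,t}y^J|^2)_{t\geq e}$ is a supermartingale. By Cauchy--Schwarz and optional stopping, $\EE\chi_\vartheta|y_\vartheta|^2\leq L\sum_J\EE\chi_e|y^J|^2$, where the sum is over all dyadic $J\subset[0,\tau)$. This is at most $L^2\ctr(b)^2\|f\|^2$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $B=A+\Delta$, with $N:=N_{A,\tau}(\Delta)\leq1/(4L)$. The norms $\obs$ and $\ctr$ of $B$ are at most twice those of $A$, so $N_{B,\tau}\leq4N_{A,\tau}$. Moreover
$$\|\chi_m(B_{0,m}-A_{0,m})x\|_2\leq2N|x|\qquad(m\leq\tau).$$
If $A$ is a contraction, then $\|\chi_\vartheta B_{0,\vartheta}x\|_2\leq2|x|$ for every stopping time $\vartheta\leq\tau$.
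\end{lemma}
\begin{proof}
Let $y_0=x$ and $y_{t+1}=B_{X_{t+1}}y_t+b_{X_{t+1}}f_t$. Define $y^0$ in the same way with $A$ in place of $B$. By \eqref{eq:auerbach}, $y-y^0$ is the sum of the responses of $(A,b_k)$ to the inputs $(\xi_ky_t)_t$. On typical words these inputs may be replaced by $(\chi_t\xi_ky_t)_t$. Using the norms of $A$, put
$$[y]=\sup_{\obs(\xi)\leq1}\Big(\sum_{t<\tau}\EE\chi_t|\xi y_t|^2\Big)^{1/2}.$$
Lemma \ref{lem:dyadic} gives $[y]\leq[y^0]+LN[y]$, so $[y]\leq2[y^0]$. Also $\|\chi_m(y_m-y_m^0)\|_2\leq N[y]$. For a contraction the same holds at $\vartheta$, with $LN$ in place of $N$. When $f=0$ we have $[y^0]\leq|x|$, and when $x=0$ we have $[y^0]\leq L\ctr(b)\|f\|$. These two cases give all the assertions.
\end{proof}

\begin{definition}
A set of contractions of the same dimension is a \emph{$\tau$-cell} if, for any two of its elements $A,B$, there are $\lambda\in\CC$ and a matrix $S$ with
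$$|\lambda|=1,\qquad\|S-1\|\leq L^{-2},\qquad N_{A,\tau}(\lambda SBS^{-1}-A)\leq L^{-2}.$$
The least number of $\tau$-cells that cover $\mathcal C_{d'}$ is denoted by $\mathcal N_{d'}(\tau)$.
\end{definition}

By (N1), $\mathcal N_{d'}(1)\leq L^C$. By Lemma \ref{lem:stable}, two elements of a $\tau$-cell satisfy
\begin{equation}\label{eq:cell}
\|\chi_m(\lambda^mB_{0,m}-A_{0,m})x\|_2\leq CL^{-2}|x|\qquad(m\leq\tau).
\end{equation}
The next lemma absorbs all polylogarithmic losses.

\begin{lemma}\label{lem:refine}
Fix an integer $a\geq1$. Let $Z$ be a contraction, and let $\mathcal S$ be a set of contractions such that each $A\in\mathcal S$ satisfies:
\begin{enumerate}
\item $N_{Z,\tau}(\lambda SAS^{-1}-Z)\leq1/(4L)$ for some $|\lambda|=1$ and some $S$ with $\cond S\leq L^a$;
\item $\min(\tau',\life(A))\leq L^a\tau$.
\end{enumerate}
Then $\mathcal S$ is a union of at most $L^C$ $\tau'$-cells.
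\end{lemma}
\begin{proof}
By (2), (N1) and (N3), $N_{A,\tau'}\leq4L^{a+2}N_{A,\tau}$. Write $\tilde A=\lambda_AS_AAS_A^{-1}$ for the tuple in (1), with $\|S_A\|=1$. For $A,B\in\mathcal S$ put $S=S_A^{-1}S_B$ and $\lambda=\lambda_B/\lambda_A$. By (N2) and Lemma \ref{lem:stable},
$$\|S-1\|\leq L^a\|S_B-S_A\|,\qquad N_{A,\tau'}(\lambda SBS^{-1}-A)\leq16L^{2a+2}N_{Z,\tau}(\tilde B-\tilde A).$$
The pairs $(S_A,\tilde A-Z)$ lie in the unit ball of a normed space of bounded dimension. Cut this ball into $L^C$ pieces of diameter at most $L^{-2a-5}$.
\end{proof}

\subsection{Almost reducible instruments}
Let $A$ be a contraction. A matrix $W\geq0$ is \emph{$\tau$-excessive} for $A$ if
$$D^W:=(1+1/\tau)W-T_A(W)\geq0.$$
\begin{definition}
Put $K=L^{24d}$. The contraction $A$ \emph{splits at scale $\tau$} if it has a nonzero $\tau$-excessive matrix $W$ whose smallest eigenvalue is at most $\|W\|/K$.
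\end{definition}
If the $A_j$ have a common invariant subspace, proper and nonzero, then $A$ splits at every scale: take for $W$ the projector on the orthogonal complement.

\begin{lemma}\label{lem:duality}
Let $W$ be $\tau$-excessive for the contraction $A$. For the unrestricted norms at scale $\tau$:
\begin{enumerate}
\item $\langle x,D^Wx\rangle\leq2\|W\|$ for $x\in\mathcal B$;
\item $\obs(b^*WA)\leq CL\|W\|\ctr(b)$;
\item if $\frac12\leq W\leq1$, then $\ctr(b)\leq C\big(|b|+L\obs(b^*WA)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $D=D^W$. Telescoping gives $\sum_{t<\tau}T_A^t(D)\leq2\|W\|$. So $\obs(\zeta)^2\leq2\|W\|$ for every row vector $\zeta$ with $\zeta^*\zeta\leq D$. Taking $\zeta=x^*D/\langle x,Dx\rangle^{1/2}$ proves (1).

Put $\xi=b^*WA$. For (2), let $|x|=1$, $x_t=A_{0,t}x$ and $f_t=\xi x_t$, and let $y$ be the response of $(A,b)$ to $f$. Then $\EE\langle y_{t+1},Wx_{t+1}\rangle=\EE\langle y_t,T_A(W)x_t\rangle+\EE|f_t|^2$. Summing over $t<\tau$,
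$$\|f\|^2=\EE\langle y_\tau,Wx_\tau\rangle-\frac1\tau\sum_{t<\tau}\EE\langle y_t,Wx_t\rangle+\sum_{t<\tau}\EE\langle y_t,Dx_t\rangle.$$
The first two terms are each bounded by $\|W\|\ctr(b)\|f\|$. For the third, apply Cauchy--Schwarz and Lemma \ref{lem:dyadic} to the rows of $D^{1/2}$. This gives the bound $CL\|W\|\ctr(b)\|f\|$, and (2) follows.

For (3), the response to any input with $\|f\|\leq1$ satisfies
$$\EE\langle y_{t+1},Wy_{t+1}\rangle\leq(1+1/\tau)\EE\langle y_t,Wy_t\rangle+2\EE|f_t||\xi y_t|+|b|^2\EE|f_t|^2.$$
Summing and using Lemma \ref{lem:dyadic}, we get $\ctr(b)^2\leq C(L\obs(\xi)\ctr(b)+|b|^2)$.
\end{proof}

\begin{lemma}\label{lem:split}
The elements of $\mathcal C_{d'}$ that split at scale $\tau$ are covered by at most
$$L^C\,\tau\sum_{d_1+d_2=d',\ d_1,d_2\geq1}\mathcal N_{d_1}(\tau)\,\mathcal N_{d_2}(\tau)$$
$\tau$-cells.
\end{lemma}
\begin{proof}
We first show that such an $A$ is close to a block diagonal contraction. Let $W$ be as in the definition and put $\eta=L^{-12}$. There are consecutive eigenvalues $w<w'$ of $W$ with $w\leq\eta^2w'$. Put $Y=g(W)$, where $g(t)=t/(t+\eta w')$. The function $g$ is operator monotone, so Hansen's inequality \cite{hansen} gives $A^*g(W)A\leq g(A^*WA)$. Since $g((1+1/\tau)t)\leq(1+1/\tau)g(t)$, the matrix $Y$ is $\tau$-excessive. After a unitary change of basis,
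$$Y=Y_1\oplus Y_2,\qquad0\leq Y_1\leq\eta,\qquad\tfrac12\leq Y_2\leq1,\qquad A=\begin{pmatrix}A^1&F\\E&A^2\end{pmatrix}.$$
The tuples $A^i$ are contractions, and $Y_i$ is $\tau$-excessive for $A^i$. Using their unrestricted norms, put
$$\alpha=\sup_{y\in\mathcal B_2}\ctr_1(Fy),\qquad\beta=\sup_{x\in\mathcal B_1}\ctr_2(Ex).$$
The positive matrix $D^Y$ has diagonal blocks $D^{Y_1}-E^*Y_2E$ and $D^{Y_2}-F^*Y_1F$, and off-diagonal block $-(A^1)^*Y_1F-E^*Y_2A^2$. The same holds with $1$ in place of $Y$. For $x\in\mathcal B_1$ and $y\in\mathcal B_2$, positivity and Lemma \ref{lem:duality}(1) give
\begin{align*}
|Fy|&\leq\sqrt2,&|\langle A^1x,Fy\rangle+\langle Ex,A^2y\rangle|&\leq2,\\
|Ex|&\leq2\sqrt\eta,&|\langle A^1x,Y_1Fy\rangle+\langle Ex,Y_2A^2y\rangle|&\leq2\sqrt\eta.
\end{align*}
By Lemma \ref{lem:duality}(2), $|\langle Ex,A^2y\rangle|\leq CL\beta$ and $|\langle A^1x,Y_1Fy\rangle|\leq CL\eta\alpha$. Now apply Lemma \ref{lem:duality}(3) to $(A^1,1,Fy)$ and to $(A^2,Y_2,Ex)$. We obtain
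$$\alpha\leq C(L+L^2\beta),\qquad\beta\leq C(L\sqrt\eta+L^2\eta\alpha).$$
Hence $\alpha\leq CL$ and $\beta\leq CL^{-5}$. Conjugation by $L^{-3}\oplus1$ replaces $F,E$ by $L^{-3}F,L^3E$. Both quantities are then at most $CL^{-2}$, and they only decrease when we return to the restricted norms.

Cover $\mathcal C_{d_1}$ and $\mathcal C_{d_2}$ by $\tau$-cells and choose a base point in each cell. Let $Z^i$ be the base point of a cell containing $A^i$, so that $B^i=\lambda_iS_iA^iS_i^{-1}$ has $N_{Z^i,\tau}(B^i-Z^i)\leq L^{-2}$. By (N2), and Lemma \ref{lem:stable} applied in both directions, the norms of $Z^i$ and those of $A^i$, transported by $S_i$, agree up to constants. Choose $\omega$ with $\omega^{L^2\tau}=1$ and $|\omega-\lambda_1/\lambda_2|\leq C/(L^2\tau)$, and put $Z=Z^1\oplus\omega Z^2$.

Conjugate our tuple further by $S_1\oplus S_2$ and multiply it by $\lambda_1$. Its diagonal blocks become $B^1$ and $(\lambda_1/\lambda_2)B^2$. For $Z$ we have $\mathcal B\subset\mathcal B_1\times\mathcal B_2$ and $\ctr\leq\ctr_1+\ctr_2$, so $N_{Z,\tau}$ can be bounded block by block. Using (N1) for the error in $\omega$, the resulting tuple is within $CL^{-2}$ of $Z$ in the norm $N_{Z,\tau}$. The total similarity has condition number at most $L^4$. For each pair $(d_1,d_2)$ there are at most $L^2\tau\mathcal N_{d_1}(\tau)\mathcal N_{d_2}(\tau)$ choices of $Z$. Lemma \ref{lem:refine} concludes.
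\end{proof}

\noindent\textbf{Remark:} The factor $\tau$ counts the relative frequency of the two blocks, which must be resolved to precision $1/\tau$. This is the Heisenberg scaling of reducible dynamics \cite{mglg}.

\subsection{Mixing instruments}
\begin{definition}
Let $\tau\geq L^4$. An isometry $A$ is \emph{$\tau$-regular} if:
\begin{itemize}
\item[(R1)] $\osc Y\leq\tau L^{-4}a$ whenever $Y$ is Hermitian, $a\geq0$ and $T_A(Y)-Y\leq a$;
\item[(R2)] on $\mathcal F_{L\tau}$, the laws $\PP_{A,\rho}$ and $\PP$ are within $1/L$ in total variation, where $\rho$ is the density matrix with $\rho\circ T_A=\rho$.
\end{itemize}
\end{definition}
An invariant density matrix always exists. Under (R1) the fixed points of $T_A$ are scalar, so the range of $1-T_A$ is the kernel of $\rho$, and $\rho$ is unique. For $Q\geq0$, solve $Y-T_A(Y)=Q-\rho(Q)$ and apply (R1) with $a=\rho(Q)$. Since $\|Y-T_A^m(Y)\|\leq\osc Y$, we get
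\begin{equation}\label{eq:ergodic}
\Big\|\sum_{t<m}T_A^t(Q)-m\rho(Q)\Big\|\leq\tau L^{-4}\rho(Q)\qquad(m\geq1).
\end{equation}

\begin{lemma}\label{lem:regular}
Let $\sigma_1=2K^2L^4\sigma\leq\tau$. Suppose that the contraction $A$ does not split at scale $2\sigma$ and that $\life(A)>KL^5\tau$. Then there are $S$ with $\cond S\leq\sqrt K$, and $r\in[1-1/(L^3\tau),1]$, such that $\hat A=r^{-1}SAS^{-1}$ is an isometry which is $\tau'$-regular for all $\tau'\in[\sigma_1,\tau]$.
\end{lemma}
\begin{proof}
By the Perron--Frobenius theorem for positive maps \cite{ehk}, $T_A(W)=r^2W$ for some nonzero $W\geq0$, where $r^2\leq1$ is the spectral radius of $T_A$. Since $A$ does not split, $W$ is invertible and $\cond W\leq K$. As $A\neq0$, we have $r>0$. Take $S=W^{1/2}$. With $k=KL^5\tau$,
$$1/2<a_k(A)\leq r^k\sqrt K\,a_k(\hat A)\leq r^k\sqrt{Kd}.$$
This gives the bound on $r$, and also $a_k(\hat A)\geq1/(2\sqrt K)$.

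Suppose $T_{\hat A}(Y)-Y\leq a$ with $a>0$. Add a scalar to $Y$ so that its smallest eigenvalue is $2\sigma a$. Then $Y$ is $2\sigma$-excessive for $\hat A$, so $SYS$ is $2\sigma$-excessive for $A$. Hence $\cond Y\leq K^2$ and $\osc Y\leq2\sigma K^2a$. This is (R1) at scale $\sigma_1$, the case $a=0$ following by a limit.

For (R2), put $m=L\tau$ and let $G\in\mathcal F_m$ have $\delta=\PP_{\hat A,\rho}(G)-\PP(G)>0$. Let $g_t$, $0\leq t\leq k-m$, be the indicator that $(X_{t+1},\ldots,X_{t+m})$ realises $G$, and let $\bar g$ be their average. Fix a unit vector $x$. Apply \eqref{eq:ergodic} to $Q=\EE[\one_G\hat A_{0,m}^*\hat A_{0,m}]$. It shows that, under $\PP_{\hat A,x}$, the conditional mean of $\sum_{s\geq t+m}(g_s-\rho(Q))$ given $\mathcal F_{t+m}$ is at most $m$ in absolute value. So $\bar g-\PP_{\hat A,\rho}(G)$ has second moment at most $Cm/k$ under $\PP_{\hat A,x}$. The same bound holds for $\bar g-\PP(G)$ under $\PP$. For $G'=\{\bar g>\PP(G)+\delta/2\}$, the inequalities of Cauchy--Schwarz and Chebyshev give
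$$\EE|\hat A_{0,k}x|\leq\PP(G')^{1/2}+\PP_{\hat A,x}(G'^c)^{1/2}\leq C\delta^{-1}\sqrt{m/k}.$$
Summing over a basis bounds $a_k(\hat A)$ in the same way. Thus $\delta\leq C\sqrt{Km/k}=CL^{-2}$.
\end{proof}

Let $r(A,B)$ be the spectral radius of $T_{A,B}$. It is invariant under similarities of $A$ and of $B$, and is at most $1$ for isometries. For any integer $\tau\geq1$, a set of isometries is a \emph{$\tau$-cluster} if $r(A,B)\geq e^{-1/\tau}$ for any two of its elements.

\begin{lemma}\label{lem:cluster}
A $\tau$-cell consisting of $\tau$-regular isometries is a $\tau$-cluster.
\end{lemma}
\begin{proof}
Let $A,B$ be in the cell. By (R2) and Lemma \ref{lem:typical}, some unit vector $x$ has $\PP_{A,x}(\chi_\tau=0)=o(1)$. With \eqref{eq:cell}, this gives $\lambda^m\langle x,T_{A,B}^m(1)x\rangle=1+o(1)$ for all $m\leq\tau$. Let $P$ be the characteristic polynomial of $(\lambda T_{A,B})^{\lfloor\tau/d^2\rfloor}$. Its degree is at most $d^2$ and its coefficients are bounded, so the Cayley--Hamilton theorem gives $P(1)=o(1)$. Thus $P$ has a root $1+o(1)$, and $r(A,B)^\tau=1-o(1)$.
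\end{proof}

For a $\tau$-regular $A$, let $\mathcal E_A$ be the space of tuples $z$ with $A^*z=0$, and put
$$\langle z,z'\rangle=\tau\rho(z^*z'),\qquad|z|^2=\langle z,z\rangle.$$
By \eqref{eq:ergodic} with $m=1$, $\rho$ is faithful. So $\mathcal E_A$ is a Hilbert space of complex dimension $2\mu_{d'}$. This is the identifiable tangent space of \cite{gutakiukas,gkg}. Part (1) below is a version of the Gaussian limit found there, made uniform over instruments whose mixing time grows with $n$.

\begin{lemma}\label{lem:gauss}
Let $A$ be $\tau$-regular.
\begin{enumerate}
\item Fix $R,t>0$. For $z,z'\in\mathcal E_A$ with $|z|,|z'|\leq R$, and for $m\leq t\tau$,
$$\|T_{A+z,A+z'}^m\|\leq C,\qquad T_{A+z,A+z'}^m(1)=e^{\frac m\tau\langle z,z'\rangle}\,1+o(1).$$
\item If $B$ is an isometry with $r(A,B)\geq e^{-1/\tau}$, then $\lambda^{-1}SBS^{-1}=A+z_B$ for some $\lambda$, $S$ and $z_B\in\mathcal E_A$ with
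$$e^{-1/\tau}\leq|\lambda|\leq1,\qquad\|SS^*-1\|\leq2L^{-4},\qquad|z_B|\leq C.$$
\end{enumerate}
\end{lemma}
\begin{proof}
Put $s=\lfloor\tau L^{-3}\rfloor$. For tuples $\Gamma,A'$ write $[\Gamma]_{A'}^2=\|\sum_{k<s}T_{A'}^k(\Gamma^*\Gamma)\|$. Let $(b_i)$ be an orthonormal basis of the orthogonal complement of the range of $A$ in $\mathcal H$. By orthogonality, the unrestricted $\ctr(b_i)$ equals $1$. Every $z\in\mathcal E_A$ is $\sum_ib_i(b_i^*z)$. With $A'=A+z$, the sequence $(A'_{0,k}-A_{0,k})x$ is the sum of the responses of $(A,b_i)$ to the inputs $b_i^*zA'_{0,k}x$. Lemma \ref{lem:dyadic} therefore gives
\begin{equation}\label{eq:dyson}
\Big(\sum_{k<s}\EE|\Gamma(A'_{0,k}-A_{0,k})x|^2\Big)^{1/2}\leq CL\,[\Gamma]_A\,[z]_{A'}\,|x|.
\end{equation}
Taking $\Gamma=z$, we see that if one of $[z]_A$ and $[z]_{A'}$ is $O(L^{-3/2})$, then so is the other.

(1) By \eqref{eq:ergodic}, $[z]_A$ and $[z']_A$ are $O(L^{-3/2})$. Put $T=T_{A+z,A+z'}$. Since $T(1)=1+z^*z'$, we have $T^s(1)=1+\sum_{k<s}T^k(z^*z')$. By \eqref{eq:dyson} and Cauchy--Schwarz, replacing $T$ by $T_A$ in this sum costs $O(L^{-7/2})$. Then \eqref{eq:ergodic} and polarisation give
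$$T^s(1)=1+\frac s\tau\big(\langle z,z'\rangle+o(1)\big).$$
For $z=z'$ the sequence $T^m(1)$ is nondecreasing, so this estimate and positivity bound it for $m\leq t\tau$. Cauchy--Schwarz then bounds $\|T^m\|$ in general. We may now iterate the estimate $\lfloor m/s\rfloor$ times, with a total error $o(1)$. The remaining $k<s$ steps contribute $T^k(1)=1+O(L^{-3})$.

(2) Choose $S$ with $A^*SB=\lambda S$, $|\lambda|=r(A,B)$ and $\|S\|=1$. Since $BB^*\leq1$, we have $|\lambda|^2SS^*\leq T_A(SS^*)$. Applying (R1) to $-SS^*$ with $a=2/\tau$ gives the bound on $SS^*$. The tuple $A'=\lambda^{-1}SBS^{-1}$ satisfies $A^*A'=1$, so $z=A'-A\in\mathcal E_A$. Moreover
$$[z]_{A'}^2=\|T_{A'}^s(1)-1\|\leq|\lambda|^{-2s}(\cond S)^2-1=O(L^{-3}).$$
Hence $s\rho(z^*z)\leq[z]_A^2=O(L^{-3})$, that is, $|z|\leq C$.
\end{proof}

A ball of $\mathcal E_A$ needs about $k^{2\mu_{d'}}$ balls of radius $k^{-1/2}$ to cover it. The next lemma shows that condition (R2) halves this exponent. The reason is that a real subspace of more than half the dimension contains a complex line, and that Calabi's rigidity argument \cite{calabi} excludes such a line.

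\begin{lemma}\label{lem:half}
For every $\epsilon>0$ there is $k_0$ with the following property for $n\geq k_0$. Every $\tau$-cluster of $\tau$-regular isometries of dimension $d'$ is, for some integer $k\in[2,k_0]$, a union of at most $k^{\mu_{d'}+\epsilon}$ $k\tau$-clusters.
\end{lemma}
\begin{proof}
Suppose not. Then for some $d'$ there is a sequence of clusters $\mathcal S_i$, with $n_i\to\infty$ and scales $\tau_i$, such that the conclusion fails for $\mathcal S_i$ for all $2\leq k\leq i$. Choose $A_i\in\mathcal S_i$ and identify $\mathcal E_{A_i}$ unitarily with $\CC^M$, where $M=2\mu_{d'}$. We drop the index $i$, and take all limits in $i$ along a free ultrafilter. For an integer $t\geq1$ put
$$\Psi_t(z)=(A+z)_{0,t\tau}\,\rho^{1/2},\qquad F_t(z)=e^{-t|z|^2}|\Psi_t(z)|^2-1,$$
with the Hilbert--Schmidt norm on matrices. The map $\Psi_t$ is holomorphic. By Lemma \ref{lem:gauss}(1), locally uniformly,
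\begin{equation}\label{eq:gram}
\lim\EE\langle\Psi_t(z),\Psi_t(z')\rangle=e^{t\langle z,z'\rangle}.
\end{equation}
Define
$$\Sigma=\{z\in\CC^M:\lim\EE|F_t(z)|=0\text{ for all }t\geq1\}.$$

\emph{Step 1: $\Sigma$ is a real analytic set.} The maps
$$H_t(z,w)=e^{-t\sum_az_aw_a}\langle\Psi_t(\bar w),\Psi_t(z)\rangle-1$$
are holomorphic from $\CC^{2M}$ to $L^1(\PP)$, and locally bounded uniformly in $i$. In particular $F_t(z)=H_t(z,\bar z)$ is locally equicontinuous in $L^1$. For every sequence of random variables $g_i$ bounded by $1$, the function $\lim\EE[g_iH_t]$ is entire. An arbitrary intersection of complex analytic sets is analytic \cite{chirka}. The set $\Sigma$ is the trace of such an intersection on $\{w=\bar z\}$.

\emph{Step 2: $\sup_{B\in\mathcal S}\operatorname{dist}(z_B,\Sigma)\to0$.} In Lemma \ref{lem:gauss}(2), $S$ is within $o(1)$ of a unitary. So a unitary conjugate $B'$ of $B$ satisfies $\lambda^m(A+z_B)_{0,m}=B'_{0,m}+o(1)$ in $L^2$, uniformly in $m$. Comparing norms with Lemma \ref{lem:gauss}(1) gives
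\begin{equation}\label{eq:lambda}
|\lambda|^\tau=e^{-|z_B|^2/2}+o(1).
\end{equation}
For $m\leq\tau L^{-3}$, the same lemma gives $B'_{0,m}=A_{0,m}+o(1)$ in $L^2$. Averaging over these $m$, and using \eqref{eq:ergodic} for both isometries, shows that the invariant state of $B'$ is $\rho+o(1)$. Now (R2) for $B'$ gives $\EE|F_t(z_B)|=o(1)$ for each fixed $t$. The $z_B$ are bounded, and by equicontinuity all their limit points lie in $\Sigma$.

\emph{Step 3: $\Sigma$ has real dimension at most $M$.} Otherwise it contains a smooth submanifold of dimension greater than $M$. Its tangent space at a point $z_0$ contains a complex line $\CC v$, with $|v|=1$. For $|\zeta|\leq1$ and large $t$, the point $z(\zeta)=z_0+\zeta v/\sqrt t$ is within $C/t$ of $\Sigma$. By \eqref{eq:gram}, the vectors $e^{-t|z|^2/2}\Psi_t(z)$ have limiting norm one and limiting overlaps of modulus $e^{-t|z-z'|^2/2}$. Hence
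$$\lim\EE|F_t(z)-F_t(z')|\leq2\sqrt t\,|z-z'|,$$
and $\lim\EE|F_t(z(\zeta))|\leq C/\sqrt t$. By equicontinuity this bound can be integrated over the unit disc. So for each large $t$ there are an index $i$ and a record such that $\int_{|\zeta|\leq1}|F_t(z(\zeta))|\,d^2\zeta\leq C/\sqrt t$. For that record put
$$g_t(\zeta)=\exp\big(-t|z_0|^2/2-\sqrt t\,\langle z_0,v\rangle\zeta\big)\,\Psi_t(z(\zeta)).$$
These are holomorphic maps into $\CC^{d'\times d'}$, and $e^{-|\zeta|^2}|g_t(\zeta)|^2\to1$ in $L^1$ of the disc as $t\to\infty$. By Montel's theorem a subsequence converges to a holomorphic map $g(\zeta)=\sum_kc_k\zeta^k$ with $|g(\zeta)|^2=e^{|\zeta|^2}$. Comparing coefficients gives $\langle c_k,c_m\rangle=\delta_{km}/k!$ for all $k,m$. This is impossible in finite dimension.

\emph{Step 4: conclusion.} A closed real analytic set is the image, under a proper analytic map, of an analytic manifold of the same dimension \cite[Theorem 0.1]{bm}. So any bounded part of $\Sigma$ is covered by $O(k^{M/2})$ balls of radius $1/(4\sqrt k)$. For a large fixed $k$ this number is at most $k^{\mu_{d'}+\epsilon}$. By Step 2, along the ultrafilter the doubled balls eventually contain all the $z_B$.

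Let $z=z_B$ and $z'=z_{B'}$, with $B,B'\in\mathcal S$, lie in the same doubled ball. By Lemma \ref{lem:gauss}(1), the bounded finite dimensional map $T_{A+z,A+z'}^\tau-e^{\langle z,z'\rangle}$ has determinant $o(1)$. So $T_{A+z,A+z'}^\tau$ has an eigenvalue $e^{\langle z,z'\rangle}+o(1)$. With \eqref{eq:lambda},
$$r(B,B')^\tau\geq e^{-|z-z'|^2/2}-o(1)\geq e^{-1/(2k)}-o(1)\geq e^{-1/k}.$$
Each doubled ball therefore defines a $k\tau$-cluster. This contradicts the choice of $\mathcal S_i$.
\end{proof}

\subsection{The covering bound}
\begin{proposition}\label{prop:cover}
For every $\epsilon>0$ there is $C$ such that, for large $n$, all $\tau\leq n$ and all $d'\leq d$,
$$\mathcal N_{d'}(\tau)\leq L^C\tau^{\mu_{d'}+\epsilon}.$$
\end{proposition}
\begin{proof}
We use induction on $d'$, and write $\mu=\mu_{d'}$. If $d_1+d_2=d'$, then
\begin{equation}\label{eq:mu}
\mu_{d_1}+\mu_{d_2}+1=\mu+1-(l-1)d_1d_2\leq\mu.
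\end{equation}
By Lemma \ref{lem:split} and the induction hypothesis with $\epsilon/2$, the contractions that split at scale $\sigma$ are covered by $L^C\sigma^{\mu+\epsilon}$ $\sigma$-cells. For $d'=1$ no contraction splits, which starts the induction.

We first cover the set $\mathcal L(\tau)=\{A\in\mathcal C_{d'}:\life(A)>KL^5\tau\}$. To each of its elements attach the largest power of two $\sigma\leq\tau$ at which it splits, or $\sigma=1$ if there is none. There are at most $L$ values of $\sigma$. The elements with a given value form a union of $L^C\sigma^{\mu+\epsilon}$ $\sigma$-cells. It suffices to cover each such cell $\mathcal S$ by $L^C(\tau/\sigma)^{\mu+\epsilon}$ $\tau$-cells.

Put $\sigma_1=2K^2L^4\sigma$. If $\sigma_1>\tau$, Lemma \ref{lem:refine} does this directly. Otherwise Lemma \ref{lem:regular} applies to every $A\in\mathcal S$. By (N1), the factor $r^{-1}$ changes a bounded tuple by at most $CL^{-3}$ in the norm $N_{Z,\sigma}$, for $Z\in\mathcal S$. So Lemma \ref{lem:refine} divides the isometries $\hat A$, $A\in\mathcal S$, into $L^C$ $\sigma_1$-cells. These are $\sigma_1$-clusters by Lemma \ref{lem:cluster}.

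Apply Lemma \ref{lem:half} repeatedly, to every cluster whose scale is still below $\tau$. Give a cluster of scale $\tau'$ the weight $\tau'^{-\mu-\epsilon}$. The total weight never increases, and the final scales lie in $[\tau,k_0\tau]$. We end with at most $L^C(k_0\tau/\sigma_1)^{\mu+\epsilon}$ sets, each of which is a $\tau$-cluster.

Choose an element $Z$ in one of them. If $\hat A$ belongs to the same cluster, Lemma \ref{lem:gauss}(2) shows that $A$ equals $r|\lambda|(Z+z)$, up to a phase and a similarity of condition number at most $2\sqrt K$. Here $z\in\mathcal E_Z$ and $|z|\leq C$. At the scale $\tau_1=\lfloor\tau L^{-4}\rfloor$, the decomposition $z=\sum_ib_i(b_i^*z)$ has $\ctr(b_i)\leq1$, and $\obs(b_i^*z)\leq CL^{-2}$ by \eqref{eq:ergodic}. Also $\tau_1(1-r|\lambda|)\leq CL^{-4}$. Hence
$$N_{Z,\tau_1}\big(r|\lambda|(Z+z)-Z\big)\leq CL^{-2}.$$
By Lemma \ref{lem:refine}, these $A$ form a union of $L^C$ $\tau$-cells. This proves the bound for $\mathcal L(\tau)$, for every $\tau\leq n$.

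Finally let $A\in\mathcal C_{d'}$. Attach to it the largest power of two $\tau'\leq\tau$ with $A\in\mathcal L(\tau')$, or $\tau'=1$ if there is none. Then $\min(\tau,\life(A))\leq2KL^5\tau'$. The contractions with a given $\tau'$ form a union of $L^C\tau'^{\mu+\epsilon}$ $\tau'$-cells, and Lemma \ref{lem:refine} divides each of these into $L^C$ $\tau$-cells.
\end{proof}

\section{Maximum likelihood}\label{sec:ml}
Each cell contributes a bounded amount to the expected maximal likelihood ratio on typical records. In addition the likelihood does not see the phases of the Kraus operators, which accounts for the difference $\mu_d-\kappa_d=(l-1)/2$. For $\omega\in(\mathbb R/2\pi\mathbb Z)^l$, write $A^\omega=(e^{i\omega_j}A_j)_j$.

\begin{lemma}\label{lem:likelihood}
Let $\mathcal S\subset\mathcal C_d$ be compact and invariant under the maps $A\mapsto A^\omega$, and let $\kappa\geq0$. Suppose that, for all large $n$, $\mathcal S$ is a union of at most $n^{\kappa+(l-1)/2}$ $n$-cells. Then $G_m=\max_{A\in\mathcal S}\|A_{0,m}\|^2$ satisfies
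$$\limsup_{m\to\infty}\frac{\ln G_m}{\ln m}\leq\kappa,\qquad\PP\text{-a.s.}$$
\end{lemma}
\begin{proof}
Fix $\epsilon>0$. Let $\Omega_n$ be the event that $G_t>n^{\kappa+\epsilon}$ for some $t\in[n/2,n]$. Let $\vartheta$ be the first such time, or $n$ if there is none. For each cell $\mathcal S_i$ choose a point $Z_i$ in it, and put $H_i=\sup_{A\in\mathcal S_i}\|A_{0,\vartheta}\|^2$.

For a fixed record, $\Delta\mapsto\|(Z_i+\Delta)_{0,\vartheta}\|^2$ is plurisubharmonic. Its supremum on the ball $N_{Z_i,n}(\Delta)\leq1/(8L)$ is therefore at most $C$ times its mean on the ball of twice that radius. By the definition of a cell and Lemma \ref{lem:stable},
\begin{equation}\label{eq:Hi}
\EE[\chi_\vartheta H_i]\leq C.
\end{equation}

Put $m=\lfloor n/(2L^2)\rfloor$. We claim that if $A\in\mathcal S$ has $\life(A)>m$, then its orbit $\{A^\omega\}$ meets at least $m^{(l-1)/2}/C$ of the cells. Let $\nu\in\mathbb N^l$ be the vector of letter counts of $X_1\ldots X_m$, and let $g=\chi_m\|A_{0,m}\|$. Then $\EE g^2\leq d$ and, by Lemma \ref{lem:typical}, $\EE g\geq1/2-o(1)$. If $A^\omega$ and $A^{\omega'}$ lie in the same cell, \eqref{eq:cell} gives
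$$\EE\big[g\,|\lambda^me^{i(\omega'-\omega)\cdot\nu}-1|\big]=o(1),\qquad\text{hence}\qquad\big|\EE[ge^{i(\omega'-\omega)\cdot\nu}]\big|\geq1/4.$$
For the normalised Haar measure, Parseval's identity and Cauchy--Schwarz give
$$\int\big|\EE[ge^{i\omega\cdot\nu}]\big|^2d\omega=\sum_{k\in\mathbb N^l}\EE[g\one_{\nu=k}]^2\leq d\max_k\PP(\nu=k)\leq Cm^{-(l-1)/2}.$$
So the set of $\omega$ for which $A^\omega$ lies in a given cell has outer measure at most $Cm^{-(l-1)/2}$. The claim follows.

On $\Omega_n\cap\{\chi_n=1\}$, a maximiser $A$ at time $\vartheta$ has $\|A_{0,\vartheta}\|>1$. Since the record is typical, $L^2\life(A)>n/2$. Every $A^\omega$ is also a maximiser, so the claim gives $G_\vartheta\leq Cm^{-(l-1)/2}\sum_iH_i$. By \eqref{eq:Hi} and Markov's inequality,
$$\PP(\Omega_n)\leq n^{-1}+CL^{l-1}n^{-\epsilon}.$$
Apply the Borel--Cantelli lemma along the powers of two.
\end{proof}

The main theorem follows.

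\begin{thm}\label{thm:main}
Assume that {\bf QND} holds. For every fixed $d\geq2$,
$$\lim_{n\to\infty}\frac{\Lambda_n(d)}{\ln n}=\frac{(l-1)(d^2-1)}2\qquad\text{almost surely.}$$
\end{thm}
\begin{proof}
It suffices to work under $\PP$. By \eqref{eq:lil} we may replace $\Lambda_n(d)$ by $\ln G_n$, where $G_n$ is the maximum of $\|A_{0,n}\|^2$ over the isometries of dimension $d$. Proposition \ref{prop:cover} and Lemma \ref{lem:likelihood} give $\limsup\ln G_n/\ln n\leq\kappa_d$.

For the lower bound, take $c,\eta$ as in Proposition \ref{prop:lower}. With probability at least $1-n^{-\eta'}$ we have $W>0$, so some $\Omega_z$ occurs. Then $\ln G_m\geq(cm/n-\eta)\ln n$ for all $m\leq n$. The Borel--Cantelli lemma along $n=\lceil(1+\eta)^k\rceil$ gives
$$\liminf_{m\to\infty}\frac{\ln G_m}{\ln m}\geq\frac c{1+\eta}-\eta,\qquad\PP\text{-a.s.}$$
Let $\eta\to0$, and then $c\to\kappa_d$.
\end{proof}

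\noindent\textbf{Remark:} The denominator $M_n(1)$ may be replaced by the maximal likelihood in any parametric QND model that contains the true law, such as those of \cite{bgp}. That quantity lies between $q(\alpha)\PP(X_1,\ldots,X_n)$ and $M_n(1)$, so \eqref{eq:lil} applies. Their identifiability assumption is not needed.
\medskip

\noindent\textbf{Remark:} If imperfect detection is allowed in the fitted models, the maximum runs over a larger class and the lower bound remains true. We do not prove the upper bound for that class.

\section{Applications to testing and model selection}\label{sec:appl}
We first show that $\kappa_d$ is the threshold for all tests, and not only for the likelihood ratio. For a $d$-level model $(V,\phi)$, let
$$e_n(V,\phi)=\ln\PP_{V,\phi}(X_1,\ldots,X_n)-\ln M_n(1).$$
This is the evidence against the QND hypothesis available to someone who knows $(V,\phi)$. A sequence $(\mathcal M_n)$ of nonempty sets of $d$-level models has \emph{strength} $c$ if
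$$\lim_{n\to\infty}\ \inf_{(V,\phi)\in\mathcal M_n}\PP_{V,\phi}\big(e_n(V,\phi)\geq c\ln n\big)=1.$$
For any $c>0$, a single known model of strength $c$ can be told apart from a QND law with vanishing errors. When the model is unknown, the strength must reach $\kappa_d$.

\begin{thm}\label{thm:test}
Fix $d\geq2$, and consider perfect instruments of dimension $d$.
\begin{enumerate}
\item Let $c>\kappa_d$. The test that rejects when $\Lambda_n(d)\geq c\ln n$ has level tending to $0$ under every law satisfying {\bf QND}. Its power tends to $1$ uniformly over every sequence of strength $c$.
\item Let $0<c<\kappa_d$, and fix a law satisfying {\bf QND}. There is a sequence $(\mathcal M_n)$ of strength $c$ such that, for every sequence of tests based on $X_1,\ldots,X_n$ whose level under this law tends to $0$, the minimal power over $\mathcal M_n$ tends to $0$.
\end{enumerate}
\end{thm}
\begin{proof}
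Part (1) follows from Theorem \ref{thm:main} and the inequality $\Lambda_n(d)\geq e_n(V,\phi)$.

For (2), let $\PP$ be a component of the given law. Choose $c',\eta>0$ with $c+2\eta<c'$ and $c'+\eta<(1-2\eta)\kappa_d$, and apply Proposition \ref{prop:lower} with $c'$. The average $\bar\PP$ of the laws $\PP_{A^z,\phi}$ is then within $o(1)$ of $\PP$ in total variation on $\mathcal F_n$. Let $B_n$ be the event $M_n(1)>n^\eta\,\PP(X_1,\ldots,X_n)$. By \eqref{eq:lil}, $\PP(B_n)\to0$, and so $\bar\PP(B_n)\to0$.

Let $\mathcal M_n$ consist of the models $(A^z,\phi)$ with $\PP_{A^z,\phi}(B_n)\leq2\bar\PP(B_n)$. These make up at least half of the family. On $\Omega_z\setminus B_n$ we have $e_n\geq c\ln n$, so $(\mathcal M_n)$ has strength $c$. A test of vanishing level has vanishing rejection probability under $\PP$, hence under $\bar\PP$. Its average power over $\mathcal M_n$ is at most twice the latter probability.
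\end{proof}

Next we consider the choice of the dimension. The instruments of dimension $d$ form a manifold of real dimension $(2l-1)d^2$. Removing changes of basis and the phases of the Kraus operators leaves $k_d=(l-1)(2d^2-1)$ parameters. Fix $d_{\max}\geq2$ and let
$$\hat d_n\in\operatorname{argmax}_{1\leq d\leq d_{\max}}\big(\ln M_n(d)-\pi_nk_d\big).$$
A single QND record is i.i.d.\ given $\alpha$, so the right answer is $\hat d_n=1$. BIC corresponds to $\pi_n=\frac12\ln n$.

\begin{proposition}
Assume that {\bf QND} holds and that $\pi_n/\ln n\to b\in[0,\infty)$. Almost surely, for large $n$, $\hat d_n=1$ if $b>1/4$, and $\hat d_n=d_{\max}$ if $b<1/4$.
\end{proposition}
\begin{proof}
We have $k_d-k_1=4\kappa_d$. By Theorem \ref{thm:main}, the criterion at $d$ exceeds its value at $1$ by $((1-4b)\kappa_d+o(1))\ln n$. The sequence $\kappa_d$ is strictly increasing.
\end{proof}

In particular AIC, and the penalties of order $\ln\ln n$ that suffice for location mixtures \cite{gvh}, always end by choosing the largest dimension. The fitted dynamics is also of the wrong kind.

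\begin{proposition}
Assume that {\bf QND} holds, and let $d\geq2$ with $(d,l)\neq(2,2)$. Almost surely, for large $n$, the Kraus operators of every instrument attaining $M_n(d)$ have no common invariant subspace other than $\{0\}$ and $\CC^d$.
\end{proposition}
\begin{proof}
The contractions that have such a subspace form a compact set, invariant under $A\mapsto A^\omega$, and they split at every scale. Here $(l-1)d_1d_2\geq2$ whenever $d_1+d_2=d$. By Lemma \ref{lem:split}, Proposition \ref{prop:cover} and \eqref{eq:mu}, this set is a union of at most $n^{\mu_d-1/2}$ $n$-cells for large $n$. Lemma \ref{lem:likelihood} bounds its likelihood exponent by $\kappa_d-1/2$, whereas the maximum over all instruments has exponent $\kappa_d$.
\end{proof}

\noindent{\bf Photon counting example:}\\
The toy model of \cite{bgp} for the experiment \cite{guerlin} has $l=8$ outcomes $(x,a)\in\{0,1\}\times\{0,1,2,3\}$, with
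$$p_\theta(x,a|\alpha)=\big(1+0.674\cos(\alpha\theta+(2-a)\pi/4+x\pi)\big)/8.$$
These probabilities are positive, so {\bf QND} holds for every $\theta$. Against all perfect instruments on eight levels, Wilks' rule would compare $2\Lambda_n(8)$ with a $\chi^2$ law with $882$ degrees of freedom. In fact $2\Lambda_n(8)\sim441\ln n$ almost surely, whatever the photon number, so that rule eventually rejects the true hypothesis. The test of Theorem \ref{thm:test} is valid for any $c>220.5$. These statements are asymptotic, and we have not estimated the lower order terms that matter at experimental sample sizes.

\appendix
\section{A family of unitary walks}
\begin{proof}[Proof of Lemma \ref{lem:unitaries}]
The group $SU(d)$ has a dense subgroup with two generators \cite{kuranishi}. Choose $U_1,\ldots,U_l$ generating a dense subgroup, and let $\mathfrak g=\mathfrak{su}(d)$. The map $g\mapsto(U_j^*gU_j-g)_j$ from $\mathfrak g$ to $\mathfrak g^l$ is injective. Let $\mathfrak z$ be a complement of its range, so that $\dim\mathfrak z=(l-1)(d^2-1)$. Let $\mathcal Z$ be the ball of a small radius $\delta$ in $\mathfrak z$, and put $U_j(z)=U_je^{z_j}$.

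(1) The operator $g\mapsto\sum_jp_j\,g\circ U_j(z)$ preserves the functions of mean zero in $\mathcal Q$. It is an average of isometries of $L^2$ of the sphere. At $z=0$, a fixed function is therefore invariant under each $U_j$, hence constant. So $1$ is not an eigenvalue on the functions of mean zero, and the required inverse is uniformly bounded if $\delta$ is small.

(2) Identify $\mathfrak h\otimes\mathfrak h$ with $\operatorname{End}(\mathfrak h)$, and let $R_j$ be the map $H\mapsto U_j^*HU_j$. Then
$$O_jY=e^{-\ad z_j}R_jYR_j^{-1}e^{\ad z_j'}.$$
Write $Y=s\,\mathrm{Id}+Y_0$ with $Y_0$ traceless. We have
$$O_jY-Y=R_jY_0R_j^{-1}-Y_0-\ad\big(s(z_j-z_j')\big)+O\big(\delta(|Y_0|+|s||z-z'|)\big).$$
It suffices to show that the linear map $(v,Y_0)\mapsto(R_jY_0R_j^{-1}-Y_0-\ad v_j)_j$ is injective for $v\in\mathfrak z$ and $Y_0$ traceless. Let $(v,Y_0)$ be in its kernel. The component of $Y_0$ orthogonal to $\ad\mathfrak g$ commutes with all the $R_j$, hence with the adjoint action of $SU(d)$. This action is absolutely irreducible, so the component is scalar. It is also traceless, so it vanishes. Thus $Y_0=\ad g$ for some $g\in\mathfrak g$, and $v_j=U_j^*gU_j-g$. By the choice of $\mathfrak z$, $v=0$ and $g=0$.
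\end{proof}

\end{document}
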